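# An elementary proof of the rate of the wavelet hard thresholding estimator under α-mixing dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chesneau (2013) bounded the mean integrated squared error (MISE) of a wavelet hard thresholding estimator over Besov balls, in a general model with exponentially α-mixing observations. We give a short, self-contained proof of that theorem, with the same estimator, assumptions, range of parameters and rate. The main step is to stop a product of exponentials as soon as it reaches 1. The definition of the mixing coefficient then yields the required deviation bound directly. No coupling, concentration theorem or general theorem on thresholding is invoked.

**AMS 2000 subject classifications:** Primary 62G07, 62G20; secondary 60E15.

**Keywords and phrases:** α-mixing dependence, Wavelets, Hard thresholding, Besov balls, Stopped exponential.

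## 1. Introduction

An unknown function $f$ is to be recovered from $n$ consecutive observations of a stationary α-mixing process, and each wavelet coefficient of $f$ has an unbiased estimator in the form of an empirical mean. For independent data, thresholding such estimators is a classical route to adaptive rates. See, e.g., Donoho and Johnstone (1994), Donoho et al. (1996), Delyon and Juditsky (1996) and Kerkyacharian and Picard (2000). Under exponential mixing, (Chesneau, 2013, Theorem 3.1) gives the rate $(\ln n/n)^{2s/(2s+2\rho+1)}$, where $s$ measures smoothness and $\rho$ measures ill-posedness.

The original proof establishes three properties of the empirical coefficients: a variance bound, through the inequality of Davydov (1970); a fourth moment bound; and a deviation bound, through the inequality of Liebscher (2001). It then splits the thresholding error into four terms, two of which are split again according to the level and to the Besov index. Chesneau et al. (2011) follow the same scheme for additive regression.

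The deepest ingredient is the imported deviation inequality. Bounds of this type are usually obtained by coupling the variables, or their block sums, with independent copies. See, e.g., Bosq (1998), Rio (2000) and Lampert et al. (2018). Other approaches to deviations under mixing use a Cantor-type decomposition (Merlevède et al., 2009) or a martingale approximation followed by a Rosenthal inequality (Dedecker and Merlevède, 2016).

This note proves the theorem without these tools. The obstacle to the ordinary exponential moment method is that factorizing an expectation costs the mixing coefficient times the supremum of the factors, and the exponential of a long sum has a very large supremum. We stop the exponential when it reaches 1. As long as it is running, it is bounded by 1, so each factorization costs at most three times the mixing coefficient. This yields a single estimate, Proposition 5.1, which replaces the three properties above. A pointwise inequality and geometric sums finish the proof.

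The individual devices are classical. Alternating blocks go back to Bernstein (1927), and stopped exponentials to the martingale arguments of Ville (1939) and Freedman (1975). The covariance bound for bounded variables is that of Ibragimov (1962), obtained here from Hoeffding's covariance identity. Comparing the risk with a sum of minima is the oracle approach of Donoho and Johnstone (1994); for pointwise versions, see Delyon and Juditsky (1996) and (Rigollet and Hütter, 2023, Chapter 2). Our contribution is the resulting proof, in particular the use of stopping in place of coupling. We have not met this use in the literature on mixing, although the deviation bound it produces is of a known type.

Section 2 fixes the wavelet notation, and Section 3 states the theorem. Section 4 comments on its applications. Section 5 contains the complete proof.

## 2. Wavelets and Besov balls

Only two facts about wavelets enter the proof: orthonormality and the coefficient bound (2.1).

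### 2.1. Wavelet basis

Put $\Lambda_j=\{0,\dots,2^j-1\}$. Let $\phi_{j,k}$ and $\psi_{j,k}$, $k\in\Lambda_j$, be the scaling functions and wavelets of the Daubechies family $db2N$, adapted to $[0,1]$. Fix an integer $\tau$ such that, for each $\ell\ge\tau$, the functions $\phi_{\ell,k}$ and $\psi_{j,k}$, $j\ge\ell$, form an orthonormal basis of $\mathbb L^2([0,1])$. The coefficients of $f$ are
$$
c_{j,k}=\int_0^1 f\phi_{j,k},\qquad d_{j,k}=\int_0^1 f\psi_{j,k}.
$$
We write $c_j=(c_{j,k})_{k\in\Lambda_j}$ and $d_j=(d_{j,k})_{k\in\Lambda_j}$.

### 2.2. Besov balls

For $s,M>0$ and $p,r\in[1,\infty]$, membership of $B^s_{p,r}(M)$ means that
$$
2^{\tau(1/2-1/p)}\|c_\tau\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|d_j\|_{\ell^p}\big)_{j\ge\tau}\Big\|_{\ell^r}\le M_*,
$$
where $M_*$ is a constant attached to the ball. Set
$$
u=\min(p,2),\qquad \sigma=s+\frac12-\frac1u .
$$
Hölder's inequality gives $\|d_j\|_{\ell^u}\le2^{j(1/u-1/p)}\|d_j\|_{\ell^p}$. Hence
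$$
\|d_j\|_{\ell^2}\le\|d_j\|_{\ell^u}\le M_*2^{-j\sigma},\qquad j\ge\tau. \tag{2.1}
$$

## 3. Statistical framework, estimator and result

### 3.1. Statistical framework

The target is $f\in\mathbb L^2([0,1])$. The data $V_1,\dots,V_n$ come from a strictly stationary sequence $(V_t)_{t\in\mathbb Z}$ of random variables or vectors. Its mixing coefficients
$$
\alpha_m=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(V_t,\,t\le0),\ B\in\sigma(V_t,\,t\ge m)\big\}
$$
are assumed to satisfy $\alpha_m\le\gamma e^{-\theta m}$ for all $m\ge1$, with constants $\gamma,\theta>0$.

### 3.2. Estimator

Let $\rho,\nu\ge0$ and $\kappa>0$, and let $q$ be a real function on $\mathbb L^2([0,1])\times V_1(\Omega)$. The estimator is
$$
\hat f=\sum_{k\in\Lambda_{j_0}}\hat c_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_{k\in\Lambda_j}\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge\kappa\lambda_j\}}\psi_{j,k}, \tag{3.1}
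$$
with
$$
\hat c_{j,k}=\frac1n\sum_{i=1}^nq(\phi_{j,k},V_i),\quad 
\hat d_{j,k}=\frac1n\sum_{i=1}^nq(\psi_{j,k},V_i),\quad
\lambda_j=2^{\rho j}\varepsilon,\quad \varepsilon=\sqrt{\frac{\ln n}{n}}. \tag{3.2}
$$
The integer levels satisfy $j_0\ge\tau$ and
$$
2^{j_0}\asymp(\ln n)^\nu,\qquad 2^{(2\rho+1)j_1}\asymp\frac{n}{(\ln n)^3}. \tag{3.3}
$$
Here $\asymp$ means that the ratio stays between two positive constants, so (3.3) covers the levels of Chesneau (2013) under any rounding convention.

We assume that the following hold, with one constant $C_0$, for all $j\ge j_0$, $k\in\Lambda_j$ and $h\in\{\phi_{j,k},\psi_{j,k}\}$.

**(H1)** $\mathbb E(q(h,V_1))=\int_0^1fh$.

**(H2)**

- (i) $\sup_{x\in V_1(\Omega)}|q(h,x)|\le C_02^{\rho j}2^{j/2}$;
- (ii) $\mathbb E(q(h,V_1)^2)\le C_02^{2\rho j}$;
- (iii) $\operatorname{Cov}(q(h,V_{m+1}),q(h,V_1))\le C_02^{2\rho j}(\ln n)^{\nu-1}2^{-j}$ for all $m\ge1$.

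### 3.3. Result

**Theorem 3.1** (Chesneau, 2013). *In the framework of Subsection 3.1, assume **(H1)** and **(H2)**, and define $\hat f$ by (3.1) with a sufficiently large constant $\kappa$. Let $f\in B^s_{p,r}(M)$ with $r\ge1$, and with either $p\ge2$ and $s\in(0,N)$, or $p\in[1,2)$ and $s\in((2\rho+1)/p,N)$. Then, for some constant $C$ and all $n\ge2$,*
$$
\mathbb E\big(\|\hat f-f\|_2^2\big)\le C\left(\frac{\ln n}{n}\right)^{2s/(2s+2\rho+1)}.
$$

The proof works for every $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $C_0$, $\theta$ and the constants in (3.3). For fixed constants in the assumptions, $C$ is uniform over the ball. Condition **(H2)**-(iii) is used only as the stated upper bound, without absolute values.

## 4. Applications

The basic example is the estimation of the density $f$ of $V_1$ on $[0,1]$. Suppose that $f$ and the densities of the pairs $(V_1,V_{m+1})$, $m\ge1$, have a common bound, and take $q(h,x)=h(x)$. A basis function $h$ of level $j$ satisfies $\|h\|_\infty\le C2^{j/2}$, $\|h\|_2=1$ and $\|h\|_1\le C2^{-j/2}$. These three facts give (i), (ii) and (iii) respectively, with $\rho=0$ and $\nu=1$, and **(H1)** is immediate.

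Density deconvolution and a GARCH-type model are treated in (Chesneau, 2013, Theorems 4.1 and 4.2) by checking **(H1)** and **(H2)** for suitable $q$. Our assumptions are the same, so those deductions require no change and we do not repeat them.

## Conclusion

The rate of hard thresholding under exponential α-mixing follows from one truncated second moment estimate. Stopping the exponential makes that estimate a direct consequence of the definition of mixing. The mixing assumption is needed at a single lag, of order $\ln n$.

## 5. Proofs

Below, $C$ denotes a constant independent of $n$, $j$ and $k$, whose value may vary. We take $n\ge3$ large enough that $j_0\le j_1$. The finitely many other values of $n$ affect only the constant, because for them **(H2)**-(i) bounds $\|\hat f\|_2$, and $\|f\|_2$ is bounded on the ball. The two lemmas we use are proved at the end of the section.

### 5.1. Intermediary result

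**Proposition 5.1.** *In the framework of Subsection 3.1, under **(H1)** and **(H2)**, there are constants $\kappa_0$ and $C$ such that, for $j_0\le j\le j_1$, $k\in\Lambda_j$ and $D\in\{\hat c_{j,k}-c_{j,k},\ \hat d_{j,k}-d_{j,k}\}$,*
$$
\mathbb E\big(D^2\mathbf 1_{\{|D|>\kappa_0\lambda_j/2\}}\big)\le C\frac{\lambda_j^2}{n}.
$$

**Proof of Proposition 5.1.** Let $h$ be the basis function corresponding to $D$, and put
$$
X_i=2^{-\rho j}\big(q(h,V_i)-\mathbb E(q(h,V_1))\big),\qquad m=\lceil5(\ln n)/\theta\rceil .
$$
Then $\alpha_m\le\gamma n^{-5}$ and $m\le C\ln n$. By (3.3), $2^j\le Cn/(\ln n)^3$ and $2^{-j}\le C(\ln n)^{-\nu}$. The three parts of **(H2)** therefore give
$$
|X_i|\le\frac{C}{\varepsilon m},\qquad \mathbb E(X_i^2)\le C,\qquad \mathbb E(X_iX_{i'})\le\frac Cm\quad(i\ne i').
$$

Cut $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $m$, the last one possibly shorter. For $L>0$, set
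$$
Y_l=\frac{\varepsilon}{L}\sum_{i\in I_l}X_i .
$$
The preceding bounds give $|Y_l|\le C/L$ and, on expanding the square, $\mathbb E(Y_l^2)\le C\varepsilon^2|I_l|/L^2$. We can thus fix a constant $L$ such that
$$
|Y_l|\le1,\qquad\sum_l\mathbb E(Y_l^2)\le n\varepsilon^2=\ln n .
$$
By **(H1)**,
$$
D=\frac{L\lambda_j}{\ln n}\sum_lY_l. \tag{5.1}
$$

If $|D|>8L\lambda_j$, then one of the four sums $\pm\sum_{l\text{ odd}}Y_l$, $\pm\sum_{l\text{ even}}Y_l$ exceeds $4\ln n$. Each has at most $n$ terms, and its blocks are separated by gaps of length $m$. By stationarity, Lemma 5.1 applies to each with $\alpha=\gamma n^{-5}$, $v=\ln n$ and $a=4\ln n$. Hence
$$
\mathbb P(|D|>8L\lambda_j)\le4n\big(n^{-4}+3\gamma n^{-4}\big)=4(1+3\gamma)n^{-3}.
$$
Since (5.1) also gives $D^2\le L^2n^2\lambda_j^2$, the proposition holds with $\kappa_0=16L$. $\square$

### 5.2. Proof of Theorem 3.1

Fix $\kappa\ge\kappa_0$. Put $b=2\rho+1$ and define the real number $J>0$ by $\varepsilon=2^{-J(s+b/2)}$. The desired rate is
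$$
w_n=\left(\frac{\ln n}{n}\right)^{2s/(2s+b)}=\varepsilon^22^{Jb}.
$$

Proposition 5.1 gives $\mathbb E((\hat c_{j_0,k}-c_{j_0,k})^2)\le C\lambda_{j_0}^2$. Together with Lemma 5.2 for $t=\kappa\lambda_j$, it also gives, for $j_0\le j\le j_1$,
$$
\mathbb E\Big(\big(\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge\kappa\lambda_j\}}-d_{j,k}\big)^2\Big)\le C\min(d_{j,k}^2,\lambda_j^2)+C\frac{\lambda_j^2}{n}.
$$
By Parseval's identity,
$$
\mathbb E\big(\|\hat f-f\|_2^2\big)\le C(P+Q+R), \tag{5.2}
$$
where the three terms are deterministic:
$$
P=2^{j_0}\lambda_{j_0}^2+\frac1n\sum_{j=j_0}^{j_1}2^j\lambda_j^2,\qquad
Q=\sum_{j=j_0}^{j_1}\sum_{k\in\Lambda_j}\min(d_{j,k}^2,\lambda_j^2),\qquad
R=\sum_{j>j_1}\|d_j\|_{\ell^2}^2 .
$$

The conditions on $s$ and $p$ enter only through the inequalities
$$
\eta:=u\Big(s+\frac b2\Big)-b>0,\qquad \frac{2\sigma}{b}>\frac{2s}{2s+b}. \tag{5.3}
$$
For $p\ge2$, they hold because $\eta=2s$ and $\sigma=s$. For $p<2$, they hold because $us>b$ and $\sigma>(b-1)/p+1/2\ge b/2$.

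*Upper bound for $P$.* Since $2^j\lambda_j^2=\varepsilon^22^{jb}$, (3.3) yields
$$
P\le C\varepsilon^2\Big(2^{j_0b}+\frac{2^{j_1b}}n\Big)\le C\frac{(\ln n)^{1+\nu b}}{n}\le Cw_n .
$$

*Upper bound for $Q$.* Level $j$ contributes at most $2^j\lambda_j^2=\varepsilon^22^{jb}$. By (2.1), it also contributes at most
$$
\lambda_j^{2-u}\sum_{k\in\Lambda_j}|d_{j,k}|^u\le C\varepsilon^{2-u}2^{j(\rho(2-u)-u\sigma)}=C\varepsilon^{2-u}2^{-j\eta}.
$$
Use the first bound for $j\le J$ and the second for $j>J$. As $\eta>0$ and $2^{-J\eta}=\varepsilon^u2^{Jb}$, the two geometric sums give
$$
Q\le C\big(\varepsilon^22^{Jb}+\varepsilon^{2-u}2^{-J\eta}\big)=2Cw_n .
$$

*Upper bound for $R$.* By (2.1) and (3.3),
$$
R\le C2^{-2j_1\sigma}\le C\left(\frac{(\ln n)^3}{n}\right)^{2\sigma/b}\le Cw_n .
$$
The last step holds because the second inequality in (5.3) is strict, which absorbs the logarithms.

Inserting the three bounds in (5.2) proves the theorem. $\square$

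### Key lemmas

The first lemma is the stopping argument.

**Lemma 5.1.** *Let $Y_1,\dots,Y_K$ be centered random variables with $|Y_l|\le1$ and $\sum_l\mathbb E(Y_l^2)\le v$. Suppose that $|\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)|\le\alpha$ for every $l$, $A\in\sigma(Y_1,\dots,Y_{l-1})$ and $B\in\sigma(Y_l)$. Then, for $a>0$,*
$$
\mathbb P\Big(\sum_{l=1}^KY_l\ge a\Big)\le e^v\big(e^{-a}+3K\alpha\big).
$$

**Proof of Lemma 5.1.** Start from $W_0=e^{-a}$ and multiply successively by $e^{Y_1},e^{Y_2},\dots$, stopping once the product is at least 1. That is,
$$
W_l=W_{l-1}+U_l(e^{Y_l}-1),\qquad U_l=W_{l-1}\mathbf 1_{\{W_{l-1}<1\}} .
$$
Each $W_l$ is positive. If $W_K<1$, then no stopping occurred, so $W_K=\exp(\sum_lY_l-a)$ and $\sum_lY_l<a$. Therefore
$$
\mathbb P\Big(\sum_lY_l\ge a\Big)\le\mathbb P(W_K\ge1)\le\mathbb E(W_K).
$$

The variable $U_l$ is a function of $Y_1,\dots,Y_{l-1}$ with values in $[0,1]$, and $e^{Y_l}\in[0,3]$. By Fubini's theorem,
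$$
\operatorname{Cov}(U_l,e^{Y_l})=\int_0^1\!\!\int_0^3\operatorname{Cov}\big(\mathbf 1_{\{U_l>x\}},\mathbf 1_{\{e^{Y_l}>y\}}\big)\,dy\,dx\le3\alpha .
$$
Since $e^y-1\le y+y^2$ on $[-1,1]$ and $0\le U_l\le W_{l-1}$, it follows that
$$
\mathbb E(W_l)\le\mathbb E(W_{l-1})+\mathbb E(U_l)\,\mathbb E(e^{Y_l}-1)+3\alpha\le\big(1+\mathbb E(Y_l^2)\big)\mathbb E(W_{l-1})+3\alpha .
$$
Iterating, and using $\prod_l(1+\mathbb E(Y_l^2))\le e^v$, we get $\mathbb E(W_K)\le e^v(e^{-a}+3K\alpha)$. $\square$

The second lemma is a form of the standard pointwise bound for thresholding.

**Lemma 5.2.** *For $d,D\in\mathbb R$ and $t>0$, the error $\Delta=|(d+D)\mathbf 1_{\{|d+D|\ge t\}}-d|$ satisfies*
$$
\Delta^2\le\min(d^2,4t^2)+9D^2\mathbf 1_{\{|D|>t/2\}} .
$$

**Proof of Lemma 5.2.** Thresholding moves a number by at most $t$, so $\Delta\le|D|+t$. If $|D|>t/2$, this gives $\Delta\le3|D|$. If $|D|\le t/2$, it gives $\Delta\le2t$, and we also have $\Delta\le|d|$. Indeed, either $|d+D|<t$ and $\Delta=|d|$, or $|d+D|\ge t$ and $\Delta=|D|\le t/2\le|d|$. $\square$

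## References

- Bernstein, S. (1927). Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Mathematische Annalen*, 97, 1-59.
- Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes*. Lecture Notes in Statistics, 110, Springer, New York.
- Chesneau, C. (2013). A general result on the performance of the wavelet hard thresholding estimator under α-mixing dependence. Preprint hal-00809862v1. (All numbering and comparisons refer to this version.)
- Chesneau, C., Fadili, J. and Maillot, B. (2011). Adaptive estimation of an additive regression function from weakly dependent data. arXiv:1111.3994.
- Davydov, Y. (1970). The invariance principle for stationary processes. *Theory of Probability and its Applications*, 15, 3.
- Dedecker, J. and Merlevède, F. (2016). A deviation bound for α-dependent sequences with applications to intermittent maps. arXiv:1601.05567.
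- Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Applied and Computational Harmonic Analysis*, 3, 215-228.
- Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 425-455.
- Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *The Annals of Statistics*, 24, 508-539.
- Freedman, D.A. (1975). On tail probabilities for martingales. *The Annals of Probability*, 3, 100-118.
- Ibragimov, I.A. (1962). Some limit theorems for stationary processes. *Theory of Probability and its Applications*, 7, 349-382.
- Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test*, 9, 283-344.
- Lampert, C.H., Ralaivola, L. and Zimin, A. (2018). Dependency-dependent bounds for sums of dependent random variables. arXiv:1811.01404.
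- Liebscher, E. (2001). Estimation of the density and the regression function under mixing conditions. *Statistics and Decisions*, 19, 9-26.
- Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *IMS Collections*, 5, 273-292. arXiv:1202.4777.
- Rigollet, P. and Hütter, J.-C. (2023). *High-Dimensional Statistics*. arXiv:2310.19244.
- Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, Berlin.
- Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars, Paris.
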